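# The Zero-Temperature Limit of Regularization-Based Public Belief State Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The *minimax-KL equilibrium*, which solves a zero-sum game after charging every decision $\alpha$ times its divergence from uniform play, is the policy targeted by the search algorithm Gravel. Gravel anneals $\alpha$, and the exploitability of this equilibrium is $O(\alpha)$. We ask which policy annealing converges to, and how cold it must get. We show that the limit is a gadget-game solution: at every public state, it is optimal for the Reach-Maxmargin gadget built from its own values. Self-play is close to its limit once $\alpha$ is exponentially small in the size of the game, but play against other opponents need not be. We construct five-move games with $O(n^3)$ histories in which the score against a fixed opponent does not settle until $1/\alpha$ exceeds a tower of exponentials of height $n$. Moreover, approximating the limiting score to constant accuracy is at least as hard as deciding the sign of a number built from arithmetic, $\exp$ and $\log$, a problem not known to be decidable. A computable annealing schedule exists only if that problem is decidable, and it does exist if Schanuel's conjecture holds.

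## 1 Introduction

Annealing, the gradual weakening of a regularizer, is how a regularized game solver is brought toward Nash equilibrium. It has a particular role in Gravel [Mohammadpour et al., 2026], which makes search over public belief states (PBSs) sound by regularization instead of gadget games. Gravel needs a positive temperature $\alpha$ to have a unique equilibrium, and a small one for that equilibrium to be hard to exploit.

However, exploitability does not identify a policy. A zero-sum game can have many equilibria, and they can win very different amounts from an opponent who makes mistakes. Gravel's main benchmark, its score against Slumbot, is a measurement of this kind. It is therefore natural to ask which equilibrium annealing selects, and at what temperature the selection has been made.

Related problems suggest that an exponentially small temperature should suffice. It does for entropy-penalized linear programs [Weed, 2018], and exponentially small trembles suffice for perfect equilibria of two-player games [Miltersen and Sørensen, 2010, Farina and Gatti, 2017]. We find that this expectation is correct for self-play and fails badly for the policy itself:

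1. The limit solves its own Reach-Maxmargin gadget [Brown and Sandholm, 2017] at every public state. At positive temperature this holds up to $O(\alpha)$ (Theorem 3.1).
2. The distribution of self-play converges at rate $\sqrt{\alpha\log(1/\alpha)}$, with a singly exponential constant (Theorem 3.2).
3. The score against a fixed opponent can require a tower-small temperature, even with five moves and two actions (Theorem 4.1).
4. Approximating the limiting score is at least as hard as the sign problem for exp-log constants (Theorem 4.2).

The last two are our main results. They rest on one observation. Mistakes of different costs have probabilities of different orders, so a player who sees a mistake attributes it almost entirely to the opponent types for whom it was cheapest. One type can then respond to a second type that effectively ignores it. This one-way influence lets a convex–concave problem evaluate a circuit, and the logit response supplies the circuit with exponentials and logarithms.

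## 2 Background and Notation

### 2.1 Games and the Minimax-KL Equilibrium

We use the adversarial finite-horizon sequential games of Mohammadpour et al. [2026]. These are finite two-player zero-sum games with perfect recall, alternating moves and public observations. Rewards and chance probabilities are rational. We write:

- $T$ for the horizon and $A$ for the largest number of legal actions;
- $U(\pi)$ for player 0's expected total reward under $\pi=(\pi_0,\pi_1)$;
- $P_\pi$ for the distribution of the terminal history.

The minimax-KL objective is $J_\alpha=U+\alpha\Phi$, where

$$\Phi(\pi)=\mathbb E_\pi\Big[\sum_{t:\ 1\text{ acts}}\mathrm{KL}(\pi(H_1^t)\,\|\,u)-\sum_{t:\ 0\text{ acts}}\mathrm{KL}(\pi(H_0^t)\,\|\,u)\Big],$$

$H_i^t$ is player $i$'s information state, and $u$ is uniform on the legal actions. Player 0 maximizes and player 1 minimizes.

For $\alpha>0$ there is a unique equilibrium $\pi^\alpha$ [Perolat et al., 2021]. Exact PBS search under $J_\alpha$ plays $\pi^\alpha$ [Sokota et al., 2023, Theorem 5.3]. The equilibrium is characterized by

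$$\pi(a\mid I)\ \propto\ \exp\big((-1)^i\,q_\pi(I,a)/\alpha\big)\tag{1}$$

at each decision information state $I$ of player $i$. Here $q_\pi(I,a)$ is player 0's conditional continuation value, including the KL terms of all later decisions.

### 2.2 Annealing Schedules

A standard o-minimality argument shows that $\pi^0=\lim_{\alpha\downarrow0}\pi^\alpha$ exists (Appendix A). It is a Nash equilibrium because $|\Phi|\le T\log A$. We measure the distance to it only through what an opponent can win or lose.

**Definition 2.1 (Annealing Schedule).** *The head-to-head error in a game $\Gamma$ is*

$$D_\Gamma(\alpha)=\max_{\sigma_0}\big|U(\sigma_0,\pi_1^\alpha)-U(\sigma_0,\pi_1^0)\big|.$$

*A schedule assigns to each game $\Gamma$ and rational $\delta>0$ a rational $\bar\alpha>0$ such that $D_\Gamma(\alpha)\le\delta$ for all $0<\alpha\le\bar\alpha$.*

### 2.3 The Reach-Maxmargin Gadget

Fix a blueprint policy $\pi_1$. For an information state $I$ of player 0, let $r(I)$ be the probability of reaching $I$ when player 0 tries to reach it. If $r(I)>0$, let $\mathrm{CBV}(I)$ be player 0's best unregularized continuation value conditional on $I$. Let $\mathrm{CBV}(I,a)$ be the same value when the next action is $a$. Summing over player 0's decisions on the way to $I$, put

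$$\mathrm{gift}(I)=\sum_{(I',a)\prec I}\big[\mathrm{CBV}(I')-\mathrm{CBV}(I',a)\big].$$

Now fix a public history, and let $\Theta$ be the set of player 0's information states there with $r(I)>0$. The Reach-Maxmargin gadget, with the blueprint's own gifts, chooses a continuation $\sigma_1$ to maximize

$$\mathrm{Mar}(\sigma_1)=\min_{I\in\Theta}\big[\mathrm{CBV}(I)-\mathrm{CBV}^{\sigma_1}(I)+\mathrm{gift}(I)\big].$$

The value $\mathrm{CBV}^{\sigma_1}$ is computed with $\sigma_1$ replacing the blueprint from that public history onward.

## 3 The Limit of Annealing

Regularization was proposed as an alternative to gadget games. Our first result shows that it implicitly solves one. We state it for player 1; the other case is symmetric.

**Theorem 3.1 (Gadget Optimality).** *For the blueprint $\pi_1^\alpha$, at every public history,*

$$\max_{\sigma_1}\mathrm{Mar}(\sigma_1)-\mathrm{Mar}(\pi_1^\alpha)\le\alpha\Big(4T(T+1)\log A+\log\frac1{r_{\min}}\Big),\qquad r_{\min}=\frac{\min_{\Theta}r}{\sum_{\Theta}r}.$$

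*For the blueprint $\pi_1^0$, the blueprint's own continuation maximizes $\mathrm{Mar}$ at every public history with $\Theta\neq\emptyset$.*

*Proof sketch.* By (1), player 0 plays toward $I$ with probability about $\exp(-\mathrm{gift}(I)/\alpha)$. The PBS therefore concentrates on the states with the smallest gift. Player 1's continuation is optimal under that PBS, so the PBS is a dual certificate for the gadget. The full proof is in Appendix B.1. □

With independent deals and public actions, $r_{\min}$ is the smallest prior probability of a hand. The bound is then the same at every public history, however unlikely.

**Theorem 3.2 (Convergence of Self-Play).** *For a game of bit length $\ell$ and $0<\alpha\le1/2$,*

$$\|P_{\pi^\alpha}-P_{\pi^0}\|_1\le2^{\mathrm{poly}(\ell)}\sqrt{\alpha\log(1/\alpha)}.$$

*Proof sketch.* Restrict each player to their unregularized optimal policies, and take a saddle point of $\Phi$ in the restricted game. An error bound for linear programs shows that either player loses little in $J_\alpha$ by switching to it. This loss equals $\alpha$ times a divergence between distributions of play. The full proof is in Appendix B.2. □

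In a simultaneous-move game, the distribution of play determines both policies. Applying Theorem 3.2 to the normal form therefore shows that the normal-form logit equilibrium settles at a doubly exponentially small temperature. The next section shows that no such bound holds for the objective used in PBS search.

## 4 The Cost of Annealing

Let $\mathrm{tow}(1)=1$ and $\mathrm{tow}(n+1)=\exp(\mathrm{tow}(n))$. Call a game *short* if it has horizon five, at most two actions per decision, and total rewards in $[-1,1]$.

**Theorem 4.1 (Tower-Small Temperatures).** *There is an absolute constant $c$ with the following property. For every $n\ge2$, there are a short game with $O(n^3)$ histories and $O(\log n)$-bit numbers, and an opponent $\sigma_0$, such that*

$$U(\sigma_0,\pi_1^\alpha)\le-\tfrac{13}{32}\quad\text{whenever }\ \frac1{\mathrm{tow}(n)}\le\alpha\le n^{-c},\qquad\text{but}\qquad U(\sigma_0,\pi_1^0)\ge-\tfrac{11}{32}.$$

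In particular, $D_\Gamma(\alpha)\ge1/16$ throughout this range of temperatures.

One may then ask whether any computable function of the game gives a sufficient temperature. An *exp-log program* starts from the constant 1 and repeatedly applies $+,-,\times,\div,\exp$ or $\log$ to earlier results, with every operation defined over the reals. Let **ExpLogSign** be the problem of deciding whether the last result is positive. An algorithm for it would decide equality between all real constants written with these operations, and none is known unconditionally. The restriction to $+,-,\times$ is PosSLP [Allender et al., 2009], which is not known to be in NP.

**Theorem 4.2 (Hardness of the Limit).** *From an exp-log program, one can construct in polynomial time a short game and an opponent $\sigma_0$ such that $U(\sigma_0,\pi_1^0)\ge-\frac{11}{32}$ if the result of the program is positive, and $U(\sigma_0,\pi_1^0)\le-\frac{13}{32}$ otherwise.*

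**Corollary 4.3 (Schedules).**

1. *For $\delta=1/20$, no schedule has $1/\bar\alpha$ bounded by a fixed number of iterated exponentials of the size of the game.*
2. *If a computable schedule exists, even for short games only, then ExpLogSign is decidable.*
3. *If Schanuel's conjecture holds, then a computable schedule exists for all games.*

Both theorems follow from one simulation. Define two gates:

$$F(x)=\tanh(x/\alpha),\qquad G(x)=\text{the unique }s\in(-1,1)\text{ with }\ 2\alpha\operatorname{artanh}s+\tanh(s/\alpha)=x.$$

A *circuit* with $n$ gates defines functions $z_1,\dots,z_n$ of $\alpha$ by

$$z_g=\varphi_g\Big(b_g+\sum_{h<g}w_{gh}z_h\Big),\qquad\varphi_g\in\{F,G\}.$$

The coefficients are rational and do not depend on $\alpha$. Let $S\ge2$ be an integer bounding $n$ and the absolute values of all coefficients.

**Proposition 4.4 (Circuit Simulation).** *There is an absolute constant $c_0$ with the following property. From a circuit, one can construct in polynomial time a short game with $O(n^3)$ histories, an opponent $\sigma_0$, and an integer $1\le L\le S^{c_0}$ such that, for every $0<\alpha\le S^{-c_0}$,*

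$$z_n(\alpha)\ge\tfrac12\ \Rightarrow\ U(\sigma_0,\pi_1^{\alpha/L})\ge-\tfrac{11}{32},\qquad z_n(\alpha)\le-\tfrac12\ \Rightarrow\ U(\sigma_0,\pi_1^{\alpha/L})\le-\tfrac{13}{32}.$$

*Proof sketch.* Chance deals the two ends of an edge of a layered copy of the circuit. Each player decides whether to enter, and if both do, each picks a sign. Deeper layers enter much more rarely. Each type therefore believes it faces the preceding layer, and its mean sign evaluates one gate.

This computation happens where player 1 almost never goes, so it has almost no effect on any score. We make player 1's entry probabilities polynomially small in $\alpha$, while player 0's are exponentially small. A chain of further types then amplifies the output by a factor of order $1/\alpha$ per link. The chain uses the fact that, under $J_\alpha$, player 1 profits from player 0's future KL costs. The full proof is in Appendix C. □

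The gate $G$ places a logit response inside a feedback loop, as in the logarithmic amplifiers of analog computing, and so nearly inverts $F$. On small signals, the two gates act as $\exp$ and $\log$. Appendix D uses this to prove Theorems 4.1 and 4.2 and Corollary 4.3.

## 5 Related Work

Perolat et al. [2021] proved uniqueness for the minimax-KL objective, and Sokota et al. [2023] showed that uniqueness makes PBS search sound. Mohammadpour et al. [2026] extended this to approximate solves at a fixed temperature, and note that they assert no guarantee for annealing. Maxmargin solving is due to Moravčík et al. [2016], and gifts to Brown and Sandholm [2017]. Kubíček et al. [2026a,b] add equilibrium refinements and regularized learning to gadget games. Theorem 3.1 goes in the other direction, obtaining a gadget solution from regularization alone.

Zero-temperature limits of logit equilibria were introduced by McKelvey and Palfrey [1995, 1998], and the idea that costlier mistakes should be far rarer goes back to Myerson [1978]. Leal [2026] studies which zero-sum equilibrium regularized solvers select. Theorem 3.2 is a game counterpart of results on entropic penalties in linear programming [Cominetti and San Martín, 1994, Weed, 2018]. Bolte et al. [2015] use o-minimality to prove that limits exist in zero-sum games.

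The closest lower bounds concern games in which finding any equilibrium is already hard. Etessami and Yannakakis [2010] encode arithmetic circuits in three-player games to show that getting near an exact equilibrium is PosSLP-hard. Goldberg et al. [2013] show that several homotopy methods for general-sum games have PSPACE-complete outcomes. We borrow from this literature the idea of representing gates by mixed actions. Our games, in contrast, are two-player and zero-sum, with a unique regularized equilibrium at every temperature. An exact quasi-perfect equilibrium of such a game can be found in polynomial time [Miltersen and Sørensen, 2010].

The known general decision procedures for exp-log constants depend on Schanuel's conjecture [Macintyre and Wilkie, 1996, Richardson, 1997]; see also Berarducci and Gallinaro [2026].

## 6 Conclusion and Future Work

Annealing the minimax-KL objective selects an equilibrium that answers mistakes as a Reach-Maxmargin gadget would. Its exploitability and self-play settle at temperatures that can be written down. Its score against other opponents can take a tower of exponentials to settle, and any computable bound on the required temperature would resolve an open decision problem.

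These results concern exact equilibria in the worst case. Our games use exact payoff ties, and we make no claim about hold'em or about randomly perturbed payoffs. We also leave open whether a computable schedule would imply decidability of the whole theory of the real exponential field.

## A Conventions and Standard Results

**Conventions.** Every history has positive chance probability. Early termination is padded with single-action moves. We write $\operatorname{logit}x=\log\frac{x}{1-x}$ and $\Delta=\alpha T\log A$. Regularization changes every continuation payoff by at most $\Delta$.

**Cited results.** Let $\mathbb R_{\exp}=(\mathbb R,+,\times,<,\exp)$.

- $\mathbb R_{\exp}$ is o-minimal [Wilkie, 1996]. Hence every bounded definable function on $(0,1)$ is monotone near 0 and has a limit there.
- Schanuel's conjecture states that $\mathbb Q(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k$ whenever the complex numbers $z_j$ are linearly independent over $\mathbb Q$. It implies that the first-order theory of $\mathbb R_{\exp}$ is decidable [Macintyre and Wilkie, 1996].
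- Take a feasible rational system of linear inequalities of bit length $\ell$. A point that violates each inequality by at most $\delta$ lies within $2^{\mathrm{poly}(\ell)}\delta$ of the feasible set. This is the bound of Hoffman [1952], with the constant estimated by Cramer's rule.

The next lemma is the standard soft performance-difference identity.

**Lemma A.1 (Deviation losses).** *Equation (1) has exactly one full-support solution $\pi^\alpha$. For all $\sigma_0,\sigma_1$,*

$$\begin{aligned}
J_\alpha(\pi^\alpha)-J_\alpha(\sigma_0,\pi_1^\alpha)&=\alpha\,\mathrm{KL}(P_{\sigma_0,\pi_1^\alpha}\|P_{\pi^\alpha}),\\
J_\alpha(\pi_0^\alpha,\sigma_1)-J_\alpha(\pi^\alpha)&=\alpha\,\mathrm{KL}(P_{\pi_0^\alpha,\sigma_1}\|P_{\pi^\alpha}).
\end{aligned}\tag{2}$$

*The same identities hold for continuations conditioned on any information state of the deviating player.*

*Proof.* The values $q_\pi$ are uniformly bounded. The right side of (1) therefore gives every action at least some computable probability $p_{\min}>0$. Brouwer's theorem, applied to the policies with this lower bound, gives a solution $\pi$.

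Let $v(I)$ be the regularized continuation value of $\pi$ at $I$, including the current KL term. At a decision of player 0, (1) gives, for every action distribution $p$,

$$\mathbb E_{a\sim p}\,q_\pi(I,a)-\alpha\,\mathrm{KL}(p\|u)=v(I)-\alpha\,\mathrm{KL}(p\|\pi(I)).\tag{3}$$

By perfect recall, the law of the history given $I$ does not depend on player 0's policy. Summing (3) along the play of $(\sigma_0,\pi_1)$ telescopes, and the chain rule for KL gives the first identity. The second identity and the conditional versions follow in the same way.

Given two solutions, add the four identities obtained by using each as a deviation from the other. The left sides cancel, so all four divergences vanish and the solutions coincide. □

Equation (1) is a first-order formula of $\mathbb R_{\exp}$ in $(\alpha,\pi)$ that can be computed from the game. Each coordinate of $\pi^\alpha$ is thus a bounded definable function of $\alpha$, so $\pi^0$ exists.

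## B Results on the Limit

### B.1 Proof of Theorem 3.1

*Gifts are log-probabilities.* Let $x(I)$ be the product of player 0's action probabilities under $\pi^\alpha$ on the way to $I$. Taking $p$ to be a point mass in (3) gives

$$v(I')-q(I',a)=-\alpha\log\frac{\pi^\alpha(a\mid I')}{u(a)}.$$

By Lemma A.1, $v$ and $q$ are regularized best-response values. They therefore differ from the corresponding CBVs by at most $\Delta$. Summing over at most $T$ decisions,

$$|\mathrm{gift}(I)+\alpha\log x(I)|\le(2T+1)\Delta.\tag{4}$$

*The PBS favors small gifts.* Normalize $r$ to sum to one on $\Theta$. The marginal of the PBS $s$ on $\Theta$ is $\beta(I)=r(I)x(I)/Z$, where $Z=\sum_I r(I)x(I)$. For every $I^*\in\Theta$,

$$-\mathbb E_\beta\log x=-\log Z-\mathrm{KL}(\beta\|r)\le-\log x(I^*)+\log(1/r_{\min}).$$

Together with (4), this gives

$$\mathbb E_\beta\,\mathrm{gift}\le\min_\Theta\mathrm{gift}+(4T+2)\Delta+\alpha\log(1/r_{\min}).\tag{5}$$

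*The PBS is a certificate.* Write $J_{\alpha,s}$ for the continuation objective from $s$. Applying Lemma A.1 at each of player 1's information states gives

$$J_{\alpha,s}(\pi_0^\alpha,\sigma_1)\ge J_{\alpha,s}(\pi^\alpha).\tag{6}$$

The left side is at most $\mathbb E_\beta\mathrm{CBV}^{\sigma_1}+\Delta$. The right side is $\mathbb E_\beta v\ge\mathbb E_\beta\mathrm{CBV}-\Delta$. Bounding a minimum by a $\beta$-average gives $\mathrm{Mar}(\sigma_1)\le2\Delta+\mathbb E_\beta\,\mathrm{gift}$. Since $\mathrm{Mar}(\pi_1^\alpha)=\min_\Theta\mathrm{gift}$, (5) proves the first claim.

*The limit.* Now define $r$, $\Theta$, CBV and gifts from $\pi_1^0$. Every $I\in\Theta$, and every predecessor of such an $I$, has $r>0$. At these states the conditional law of the history under $\pi^\alpha$ converges to the law defining CBV. Hence $v$ and $q$ converge to the CBVs, and $-\alpha\log x(I)\to\mathrm{gift}(I)$.

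Let $s_\alpha$ be the PBS conditioned on the event that player 1's past actions have positive probability under $\pi_1^0$. This event is a union of player 1's information states, so (6) holds for $s_\alpha$. The marginal of $s_\alpha$ is supported on $\Theta$ and is proportional to $x(I)(r(I)+o(1))$. Its conditional law given $I$ again converges to the law defining CBV.

Along a subsequence, the marginal converges to some $\beta$, which is supported on the minimizers of the gift. Passing to the limit in (6) gives $\mathbb E_\beta\mathrm{CBV}^{\sigma_1}\ge\mathbb E_\beta\mathrm{CBV}$. Therefore $\mathrm{Mar}(\sigma_1)\le\min_\Theta\mathrm{gift}=\mathrm{Mar}(\pi_1^0)$. □

### B.2 Proof of Theorem 3.2

Use realization plans $x,y$ [von Stengel, 1996], and let $(x_\alpha,y_\alpha)$ represent $\pi^\alpha$. A history at which player 0 acts in state $I$ contributes to $\Phi$ a nonnegative linear function of $y$ times

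$$-\Big(\sum_a x_{Ia}\log x_{Ia}-x_I\log x_I+x_I\log|\mathbb A(I)|\Big),\qquad x_I=\sum_a x_{Ia},$$

where $\mathbb A(I)$ is the set of legal actions. The expression in parentheses is the perspective of a convex function. Player 1's histories contribute symmetrically. So $\Phi$ is continuous, concave in $x$ and convex in $y$. It has a saddle point $(\hat x,\hat y)$ on $X^*\times Y^*$, the product of the unregularized optimal sets.

The plans $x_\alpha$ and $y_\alpha$ guarantee the unregularized value up to $2\Delta$. Hoffman's bound for the sequence-form linear program gives $x'\in X^*$ and $y'\in Y^*$ within $2^{\mathrm{poly}(\ell)}\alpha$ of them. The function $t\log t$ has modulus of continuity $O(\delta\log(e/\delta))$ on $[0,1]$. Hence, for some $\omega=2^{\mathrm{poly}(\ell)}\alpha\log(1/\alpha)$,

$$\Phi(x_\alpha,\hat y)\le\Phi(x',\hat y)+\omega\le\Phi(\hat x,y')+\omega\le\Phi(\hat x,y_\alpha)+2\omega.$$

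Also $U(x_\alpha,\hat y)\le U(\hat x,y_\alpha)$, since the value of the game lies between them. Adding the two identities in (2) yields

$$\mathrm{KL}(P_{\hat x,y_\alpha}\|P_{\pi^\alpha})+\mathrm{KL}(P_{x_\alpha,\hat y}\|P_{\pi^\alpha})\le2\omega.$$

Let $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$, so that $d^2\le\mathrm{KL}$ and $\|P-Q\|_1\le2d$. Pointwise, $P_{\hat x,\hat y}\,P_{\pi^\alpha}=P_{\hat x,y_\alpha}P_{x_\alpha,\hat y}$. As in the cut-and-paste lemma of Bar-Yossef et al. [2004], it follows that

$$d(P_{\hat x,\hat y},P_{\pi^\alpha})=d(P_{\hat x,y_\alpha},P_{x_\alpha,\hat y})\le2\sqrt\omega.$$

The last step is the triangle inequality through $P_{\pi^\alpha}$. Letting $\alpha\downarrow0$ identifies $P_{\hat x,\hat y}$ with $P_{\pi^0}$. □

## C Circuit Simulation

We build a game with unnormalized rewards, analyze its equilibrium at temperature $\alpha$ in three steps, and rescale at the end.

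### C.1 The game

Chance draws an edge of a weighted bipartite graph with probability proportional to its weight. Each player sees only their own endpoint, called their *type*. The moves are:

1. Player 0 privately chooses *in* or *out*, and pays a type-dependent fee for *in*.
2. Player 1 chooses *in* or *out*. Play continues, publicly, if both are in and the edge is not a clock edge. Otherwise it ends.
3. Player 0 privately chooses a sign in $\{\pm1\}$.
4. Player 1 chooses a sign, and the reward of the edge is paid.
5. If the edge is a probe edge and the signs agree, this is announced and player 0 chooses between rewards $0$ and $-1$.

Set

$$N=2n+4,\qquad K=3N(n+1)+1,\qquad M=2K+1,\qquad B=4S^2.$$

Put $w_{gh}=0$ for $h\ge g$. Put $(\lambda_g,\chi_g)=(1,0)$ if $\varphi_g=F$, and $(\frac12,1)$ if $\varphi_g=G$. The graph has four parts.

**Circuit.** There is a type $(g,k)$ of *rank* $k$ for $1\le g\le n$ and $0\le k\le n$. For $k\ge1$, it has its own *helper* type of rank $k-1$. All of these are called circuit types. A circuit type of rank $r$ belongs to player 1 if $n-r$ is even, and to player 0 otherwise. For $k\ge1$, writing $a$ for the sign of $(g,k)$ and $a'$ for the other sign, there are:

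- for each $h$, an edge of weight 1 to $(h,k-1)$ that pays the owner of $(g,k)$ the amount $2\lambda_g\,a\,(b_g+n\,w_{gh}a')$;
- an edge of weight $n$ to the helper that pays the same owner $-\chi_g\,aa'$.

**Amplifier.** Let $Y_0=(n,n)$. For $1\le j\le M$, player 0 has a type $X_j$ of rank $n+j$. Player 1 has a type $Y_j$, for which *in* is the only legal entry action. An edge $X_jY_{j-1}$ pays player 0 the product of the signs. A *probe edge* $X_jY_j$ pays nothing at move 4. Both have weight 1.

Each circuit or amplifier type of player 0 with rank $r$ has fee $3B(r+1)$.

**Clock.** Player 0 has a type $C$ with no fee, whose first action is read as a sign $a=\pm1$. *Clock edges* of weight 1 join $C$ to every circuit type of player 1 and to one new type $Q$ of player 1. Put $\kappa_Q=1$, and $\kappa_v=N(r+1)$ for a circuit type $v$ of rank $r$. Let $W_v$ be the total weight of the edges at $v$. On the clock edge at $v$, player 0 receives $W_v\kappa_v\,a$ if $v$ goes in, and zero otherwise.

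**Test.** Let $R$ be the maximum of $3B(n+M+2)$ and all the numbers $W_v\kappa_v$. Player 0 has a type $X_{M+1}$ of rank $n+M+1$ with fee $3R$. Its only edge goes to $Y_M$ and pays player 0 the product of the signs times $R$. The weight of this edge is the sum of all other weights.

The game has $O(n^3)$ histories, and its total rewards lie in $[-4R,4R]$. All weights, fees and rewards are at most $S^{O(1)}$ in absolute value. Except on the test edge, the regularized continuation value after move 2 is at most $B$ in absolute value when $\alpha\le1$.

**Notation.** Put $\xi=e^{-1/\alpha}$. The symbol $O^*$ hides a fixed polynomial in $S$. We take $c_0$ large enough that, for $\alpha\le S^{-c_0}$, each such polynomial below is at most $\alpha^{-1/2}$ and $\xi\le\alpha^{K+2}$. This is possible because $K=O(S^2)$.

We repeatedly use one consequence of (1). If a player's own action value for a sign $a$ is $af$ plus a constant, then the mean sign $m$ satisfies $\alpha\operatorname{artanh}m=f$.

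### C.2 Step 1: from fees to entry probabilities

Write $\varepsilon_v$ for the probability that type $v$ goes in.

*Player 0.* Player 1 does not see move 1, so the KL term of move 2 cancels from player 0's comparison. For a ranked type $u\ne X_{M+1}$ of player 0 with rank $r$,

$$\big|\alpha\operatorname{logit}\varepsilon_u+3B(r+1)\big|\le B\max_{v\text{ adjacent to }u}\varepsilon_v.\tag{7}$$

Similarly, $\alpha\operatorname{logit}\varepsilon_{X_{M+1}}\le-2R+1$. The log-odds of types of different ranks therefore differ by at least $B/\alpha$. So, for ranked types of player 0,

$$\varepsilon_u\le\xi,\qquad\text{and}\qquad\varepsilon_{u'}\le\xi\,\varepsilon_u\ \text{ if }u'\text{ has higher rank than }u.\tag{8}$$

*The clock.* Let $\tau$ be the mean sign of $C$, and put $\theta=e^{-\tau/\alpha}$. At move 2, a neighbor $v$ of $C$ assigns probability $1/W_v$ to its clock edge. On its other edges, player 0 is in with probability at most $\xi$. Therefore

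$$\operatorname{logit}\varepsilon_v=\kappa_v\log\theta+O^*(\xi/\alpha),\qquad\alpha\operatorname{artanh}\tau=\frac1{W_C}\sum_vW_v\kappa_v\varepsilon_v,\tag{9}$$

with no error term for $v=Q$. The second equation gives $\tau>0$, so $\theta<1$. The first then gives $\varepsilon_Q\ge\theta/2$ and $\varepsilon_v\le2\theta$. Hence

$$\frac{\theta}{2W_C}\le\alpha\operatorname{artanh}\tau\le O^*(\theta).$$

If $\theta>\alpha$, then $\tau<\alpha\log(1/\alpha)$. The middle term is then at most $2\alpha^2\log(1/\alpha)$, contradicting the left inequality. If $\theta<\alpha^3$, then $\tau>\alpha$. The middle term then exceeds $\alpha^2$, contradicting the right inequality. Thus

$$\alpha^3\le\theta\le\alpha.$$

*Circuit types.* By (9), player 1's circuit types go in with probability at most $2\alpha^N$. They are the only neighbors of player 0's circuit types. Using (9) and then (7), a circuit type of rank $r$ has

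$$\varepsilon=\big(1+O^*(\alpha^{N-1})\big)\times\begin{cases}\theta^{N(r+1)}&\text{for player 1},\\ e^{-3B(r+1)/\alpha}&\text{for player 0}.\end{cases}\tag{10}$$

### C.3 Step 2: from entry probabilities to gates

Once play continues, a type's posterior on each of its non-clock edges is proportional to the edge's weight times the neighbor's entry probability. Given the edge, the two signs are independent. The KL term of move 4 does not depend on the sign chosen at move 3.

Let $m_{g,k}$ be the mean sign of $(g,k)$, and let $k\ge1$. The helper has a single non-clock edge, so its mean sign is exactly $\tanh(\chi_gm_{g,k}/\alpha)$.

The neighbors of $(g,k)$ of rank $k-1$ have total weight $2n$. Its other non-clock neighbors have rank $k+1$ and total weight at most $n$. By (8) and (10), its posterior is within $O^*(\alpha^{N-1})$ in $\ell_1$ of the distribution that gives $\frac12$ to the helper and $\frac1{2n}$ to each $(h,k-1)$. Hence

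$$\alpha\operatorname{artanh}m_{g,k}=\lambda_g\Big(b_g+\sum_hw_{gh}m_{h,k-1}\Big)-\frac{\chi_g}2\tanh\frac{m_{g,k}}\alpha+O^*(\alpha^{N-1}).$$

For either kind of gate, this says

$$m_{g,k}=\varphi_g\Big(b_g+\sum_{h<g}w_{gh}m_{h,k-1}+O^*(\alpha^{N-1})\Big).$$

Let $e_k=\max_{g\le k}|m_{g,k}-z_g|$ and $e_0=0$. Both gates are $(1/\alpha)$-Lipschitz, so

$$e_k\le\alpha^{-1}\big(S^2e_{k-1}+O^*(\alpha^{N-1})\big)\le\alpha^{-2}\max(e_{k-1},\alpha^{N-1}).$$

By induction,

$$|m_{n,n}-z_n|\le\alpha^{N-1-2n}=\alpha^3.\tag{11}$$

### C.4 Step 3: from the output gate to the score

Let $s_j$ and $p_j$ be the mean signs of $X_j$ and $Y_j$. Put $d_j=\varepsilon_{Y_j}p_j$, so that $d_j=p_j$ for $j\ge1$. Suppose $z_n\ge\frac12$. By (10) and (11),

$$d_0\ge\tfrac18\,\alpha^{3N(n+1)}\ge\alpha^K.$$

*One link.* Move 5 has regularized value $\alpha\log\frac{1+\xi}2=-2\alpha\gamma$, where $\gamma=\frac12\log\frac2{1+\xi}\in(\frac13,0.35)$. A probe edge with signs $a,a'$ is thus worth $-\alpha\gamma(1+aa')$ to player 0.

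Type $X_j$ assigns its probe edge the posterior $\rho_j=1/(1+\varepsilon_{Y_{j-1}})\in[\frac12,1]$. By (8), type $Y_j$ assigns its probe edge the posterior $1-O^*(\xi)$. Therefore

$$\operatorname{artanh}s_j=\rho_j\Big(\frac{d_{j-1}}\alpha-\gamma p_j\Big),\qquad\operatorname{artanh}p_j=\gamma s_j+\eta_j,\tag{12}$$

where $|\eta_j|\le O^*(\xi/\alpha)\le\alpha^K$.

Suppose $d_{j-1}\ge\delta\ge\alpha^K$, and put $t=\min(\frac12,\frac\delta{8\alpha})$. Then $|\eta_j|\le t/100$. If $s_j<t$, the second equation gives $p_j\le t$, and the first gives

$$\frac\delta{2\alpha}\le\operatorname{artanh}s_j+\rho_j\gamma p_j\le1.1\,t+0.35\,t<\frac\delta{4\alpha},$$

a contradiction. So $s_j\ge t$, and

$$d_j=p_j\ge\tanh(0.32\,t)\ge t/5\ge\min\big(\tfrac1{10},\,\delta\alpha^{-1/2}\big).$$

*The chain.* After $2K$ links, $d_{M-1}\ge\frac1{10}$. One more use of (12) gives $s_M\ge0.9$ and $p_M\ge\tanh(0.29)\ge\frac14$. If instead $z_n\le-\frac12$, negating all the variables $s_j,p_j,d_j,\eta_j$ in (12) gives $p_M\le-\frac14$.

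*The score.* Let $\sigma_0$ mix uniformly at $C$, go in and choose $+1$ at $X_{M+1}$, and stay out at every other type. Every edge except the test edge then has expected reward zero. The test edge has probability $\frac12$, so

$$U(\sigma_0,\pi_1^\alpha)=\tfrac12(-3R+Rp_M).$$

Finally, divide all rewards by $L=4R$. The resulting game is short. Its equilibrium at temperature $\alpha/L$ is the one just analyzed, and the score becomes $-\frac38+\frac{p_M}8$. This proves Proposition 4.4. □

## D Lower Bounds

### D.1 Exponential and logarithmic gates

A *signal* is a rational affine combination of gate outputs. Each of the following operations on signals costs one gate:

$$E(x)=\frac{1+F(x/2)}2=\frac{e^{x/\alpha}}{1+e^{x/\alpha}},\qquad\Lambda(x)=2G(2x-1).$$

**Lemma D.1 (Approximate inverse).** *If $x\in(0,1)$ and $\alpha|\operatorname{logit}x|\le1$, then $\Lambda(x)=\alpha\operatorname{logit}(x+\delta)$ for some $|\delta|\le\alpha^2|\operatorname{logit}x|$.*

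*Proof.* The number $y=\Lambda(x)$ solves $E(y)+\alpha\operatorname{artanh}(y/2)=x$. Both $E(y)-\frac12$ and $\operatorname{artanh}(y/2)$ have the sign of $y$, so $E(y)$ lies between $\frac12$ and $x$. Hence $|y|\le\alpha|\operatorname{logit}x|\le1$. Take $\delta=-\alpha\operatorname{artanh}(y/2)$, which satisfies $|\delta|\le\alpha|y|$. □

### D.2 Proof of Theorem 4.1

By Lemma D.1, $\Lambda(\frac23)=\alpha(\log2+O(\alpha^2))$. A second application gives

$$y:=\Lambda\big(4\Lambda(\tfrac23)\big)=\alpha\log\mu,\qquad\mu=(4\log2+o(1))\,\alpha.$$

So $2\alpha\le\mu\le3\alpha$ whenever $\alpha$ is below an absolute constant.

Define $x_0=0$ and $x_{k+1}=E(x_k+y)$, and let the output be $F(\frac14-x_n)$. This circuit has $n+3$ gates, with coefficients from a fixed finite set. Put $t_k=x_k/\alpha$. Since $\frac12\min(1,w)\le\frac w{1+w}\le w$ for $w>0$,

$$\min\Big(\frac1{2\alpha},\,e^{t_k}\Big)\le t_{k+1}\le3e^{t_k}.$$

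By induction, the lower bound gives $t_n\ge\min(\frac1{2\alpha},\mathrm{tow}(n))$. For $\alpha\ge1/\mathrm{tow}(n)$, we therefore have $x_n\ge\frac12$, and the output is at most $-\frac12$.

The upper bound shows that $t_n$ is bounded independently of $\alpha$. As $\alpha\downarrow0$, we thus have $x_n\to0$, and the output tends to 1.

Apply Proposition 4.4 with $S=O(n)$. For a large enough constant $c$, every game temperature $\alpha\in[1/\mathrm{tow}(n),n^{-c}]$ corresponds to a circuit temperature $L\alpha\in[1/\mathrm{tow}(n),S^{-c_0}]$. This gives the first inequality of the theorem. Letting $\alpha\downarrow0$ gives the second. □

### D.3 Proof of Theorem 4.2

Fix the program. Let $\varrho$ stand for any quantity that is $O(\alpha^{1/3})$ as $\alpha\downarrow0$, with a constant that may depend on the program. Say that a signal $x$ *represents* $t\in\mathbb R$ if $x=\alpha(t+\varrho)$. Lemma D.1 and the formula for $E$ give

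$$\begin{aligned}
\Lambda(x)&=\alpha(\log x+\varrho)&&\text{if }\ \Omega(\alpha^{3/2})\le x\le O(\alpha),\\
E(\alpha w)&=e^w(1+\varrho)&&\text{if }\ e^w=O(\alpha^{1/2}).
\end{aligned}\tag{13}$$

*Measuring the temperature.* The circuit has no direct access to $\alpha$, so we first construct a signal close to $\alpha\log\alpha$. Define

$$\begin{aligned}
y_1&=\Lambda(\tfrac23)=\alpha(\log2+\varrho),\\
y_2&=\Lambda(y_1)=\alpha(\log y_1+\varrho),\\
y_3&=E(y_2/2)=\sqrt{y_1}\,(1+\varrho),\\
y_4&=\Lambda(\tfrac12+y_3/4)=\alpha\,y_3\,(1+\varrho),\\
y_5&=\Lambda(y_4)=\alpha(\log\alpha+\tfrac12\log y_1+\varrho).
\end{aligned}$$

The fourth line uses Lemma D.1 and $\operatorname{logit}(\frac12+w)=4w+O(w^3)$. The second, third and fifth use (13). Thus

$$y:=y_5-y_2/2=\alpha(\log\alpha+\varrho).$$

*Running the program.* Suppose $x$ represents $t$. By (13), $E(x+y)$ represents $e^t$. If $t>0$, then $\Lambda(x)-y$ represents $\log t$. In particular, $E(y)$ represents 1. Sums and differences of signals represent sums and differences.

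Positive numbers are multiplied by $ab=\exp(\log a+\log b)$. For general factors, first write each as a difference of positive numbers,

$$t=\log(1+e^t)-\log(1+e^{-t}),$$

and expand. Division is $a/b=a\cdot b\cdot\exp(-\log(b\cdot b))$.

Each instruction thus costs $O(1)$ gates and adds $O(1)$ bits to the coefficients. In polynomial time, we obtain a signal $x$ that represents the result $t$ of the program.

*Reading the sign.* By (13), $E(5y/4)=\alpha^{5/4}(1+\varrho)$. Put $x'=x-E(5y/4)$, and let the output be $F(F(x'))$.

- If $t>0$, then $x'\ge\alpha t/2$ for small $\alpha$, so the output tends to 1.
- If $t\le0$, then $x\le O(\alpha^{4/3})$, so $x'\le-\alpha^{5/4}/2$ for small $\alpha$. Then $F(x')\le-\alpha^{1/4}/4$, and the output tends to $-1$.

Apply Proposition 4.4 and let $\alpha\downarrow0$. □

### D.4 Proof of Corollary 4.3

*Part 1.* For large $n$, the game of Theorem 4.1 has bit length polynomial in $n$ and satisfies $D_\Gamma(1/\mathrm{tow}(n))\ge1/16$. Every schedule must therefore have $1/\bar\alpha>\mathrm{tow}(n)$ on this game.

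*Part 2.* We first note that scores at a rational temperature $\alpha>0$ are computable to any accuracy. The regularized duality gap of a rational full-support joint policy $\sigma$ can be approximated by backward induction. By continuity, enumerating such policies finds one whose gap is certified to be below any given positive threshold. By (2), the gap is at least $\alpha\,\mathrm{KL}(P_{\pi_0^\alpha,\sigma_1}\|P_{\pi^\alpha})$. Pinsker's inequality and the computable bound $p_{\min}$ then control the distance between the realization plans of $\sigma_1$ and $\pi_1^\alpha$.

Given a program, build the game of Theorem 4.2 and obtain $\bar\alpha$ from the schedule with $\delta=1/100$. Compute $U(\sigma_0,\pi_1^{\bar\alpha})$ to within $1/100$. The result is within $1/50<1/32$ of the limiting score, so comparing it with $-3/8$ decides the sign.

*Part 3.* For each integer $k\ge1$, consider the statement that

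$$|U(\sigma_0,\pi_1^\alpha)-U(\sigma_0,\pi_1^{\alpha'})|\le\delta\quad\text{for all }\sigma_0\text{ and all }0<\alpha,\alpha'\le1/k.$$

By (1), this is a sentence of $\mathbb R_{\exp}$ that can be computed from $(\Gamma,\delta,k)$. It is true for large $k$ because $\pi^0$ exists. Under Schanuel's conjecture, decide it for $k=1,2,\dots$ and return $\bar\alpha=1/k$ for the first $k$ at which it holds. Letting $\alpha'\downarrow0$ gives $D_\Gamma(\alpha)\le\delta$ for all $\alpha\le\bar\alpha$. □
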